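\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Det}{\mathcal{D}}
\newcommand{\Exp}{\mathcal{E}}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{\huge Optimization-based State Estimation on Compact Sets:\\ $C^1$-Robust Detectability under Bounded Disturbances Is Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
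A full information estimator can be made robustly stable for every incrementally input/output-to-state stable (i-IOSS) system, whereas the standard guarantees for a moving-horizon estimator rest on exponential forms of this property. We determine how large the gap is for continuously differentiable discrete-time systems that map a compact state set into its interior, with a process disturbance ranging over a convex body of dimension at least one. Such a system remains i-IOSS under all $C^1$-small perturbations of its dynamics and output map if and only if it is exponentially i-IOSS with linear gains. Moreover, the i-IOSS systems without this property are nowhere dense in the $C^1$ topology. Hence, on an open and dense set of systems, a fixed-horizon estimator is robustly exponentially stable as soon as any estimator is robustly stable around all known nominal inputs. No invertibility or controllability is assumed, and the number of outputs is arbitrary. The main tool is a closing lemma for systems with inputs. A scalar example illustrates the results.
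\end{abstract}

\section{Introduction}

Optimization-based state estimation has an ideal form, the full information estimator (FIE), and an implementable one, the moving-horizon estimator (MHE). Both are analyzed under incremental input/output-to-state stability (i-IOSS), the detectability notion of Sontag and Wang \cite{SW97}. Rawlings and Ji \cite{RJ12} asked when these estimators are robustly globally asymptotically stable (RGAS) under bounded disturbances. Hu, Xie and You \cite{HXY} gave sufficient conditions for the FIE; see also \cite{Ji16}. They ended by asking which stronger conditions the MHE requires, and whether those conditions are necessary.

It is now known that i-IOSS is necessary for a robustly stable estimator \cite{ART21} and sufficient for a robustly stable FIE \cite{KM23,Hu24}. The standard guarantees for a fixed horizon assume more: exponential i-IOSS \cite{KM18,Sch23}, or a contraction or Lipschitz condition on the transient bound \cite{Mu17,Hu17,KM23,Hu24}. The conclusions of \cite{KM23} leave the relaxation of this requirement as a research problem. Remark~2 of \cite{HXY} suggests another way to look at it. Appealing to a result on asymptotic stability \cite{dG87}, it argues that non-exponential systems are structurally unstable and form a boundary set, so that little is lost by assuming exponential detectability. It gives no proof for detectability, and we know of none.

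This paper proves that statement and a stronger one. We consider $C^1$ systems that map a compact state set into its interior and have at least one process disturbance (Assumption~\ref{as:main}). Let $\Det$ be the set of i-IOSS systems, and $\Exp$ the set of those that are exponentially i-IOSS with linear gains. In the $C^1$ topology,
\[
\inte\Det=\Exp\quad\text{(Theorem~\ref{thm:main})},\qquad
\Det\setminus\Exp\ \text{is nowhere dense}\quad\text{(Theorem~\ref{thm:generic})}.
\]
Thus, if detectability survives small modeling errors, then a fixed-horizon MHE needs no further hypothesis on the system. The same holds for every detectable member of an open and dense set of systems.

The closest earlier result is Ma\~n\'e's theorem that the $C^1$ interior of the expansive diffeomorphisms consists of the quasi-Anosov ones \cite{Ma75}. Our outline is the usual one in that theory: find an obstruction in the linearization, move it to a periodic orbit, and realize it with Franks' lemma \cite{Fr71}. The difficulty is the middle step. The classical closing lemmas \cite{Pu67,Ma82} and their versions for nonsingular maps \cite{We91,Ca09} concern a single map with invertible derivative. Here the derivative may be singular and the input may change at every step. The closed orbit must also retain a direction that the output does not see, together with its growth rate. Our closing lemma uses the input itself. Any $n+1$ consecutive inputs of an $n$-dimensional system admit a variation with no first-order effect on the final state. Such a detour carries the trajectory to an unvisited place, where the model can be altered without side effects.

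Theorem~\ref{thm:generic} is related to generic observability \cite{Ae81,Ta81}, which Ammar and Vivalda \cite{AV05} proved for invertible systems with more outputs than inputs. When the outputs are numerous, we use a dimension count of that kind. With few outputs there are open sets of undetectable systems, and a different argument is needed.

Section~\ref{sec:setup} describes the systems and the estimators. Sections~\ref{sec:struct} and~\ref{sec:generic} prove the two theorems. Section~\ref{sec:example} contains an example, and Section~\ref{sec:concl} concludes.

\section{Full Information and Moving-Horizon Estimation}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. For a sequence $\bs z=(z_k)$ and $\lambda\in(0,1)$, let
\[
\|\bs z\|_{a:b}=\max_{a\le k\le b}|z_k|,\qquad
\|\bs z\|^{\lambda}_{a:b}=\max_{a\le k\le b}\lambda^{b-k}|z_k|,
\]
where an empty maximum is zero. The classes $\K$ and $\KL$ have their usual meaning. The interior, convex hull and diameter of a set are denoted by $\inte$, $\co$ and $\diam$. The Jacobian of $f$ is $Df$, and $f_x$, $f_w$ are its partial Jacobians.

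The systems under study are
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,w_k),\qquad y_k=h(x_k)+v_k,
\end{equation}
with state $x_k\in\X\subset\R^n$, process disturbance (or input) $w_k\in\W\subset\R^g$, and measurement disturbance $v_k\in\R^p$. The following assumption is in force throughout.

\begin{assumption}\label{as:main}
The dimensions satisfy $n,g,p\ge1$. The set $\X$ is compact, and $\W$ is compact and convex with $0\in\inte\W$. The maps $f:\R^n\times\R^g\to\R^n$ and $h:\R^n\to\R^p$ are $C^1$, and $f(\X\times\W)\subset\inte\X$.
\end{assumption}

Fix $\X$, $\W$ and $p$, and let $\Sys$ be the set of all such systems $\Sigma=(f,h)$. Its topology is given by the distance $\|f-\tilde f\|_{C^1}+\|h-\tilde h\|_{C^1}$, where
\[
\|f\|_{C^1}=\max_{\co\X\times\W}\big(|f|+|Df|\big),\qquad
\|h\|_{C^1}=\max_{\co\X}\big(|h|+|Dh|\big).
\]
Systems at distance zero are identified. Small perturbations preserve Assumption~\ref{as:main}. A \emph{trajectory} always starts in $\X$ and has its inputs in $\W$.

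An \emph{estimator} is any sequence of maps that produce $\hat x_t$ from a prior $\bar x_0\in\X$, known nominal inputs $\bar w_0,\dots,\bar w_{t-1}\in\W$, and measurements $y_0,\dots,y_t$.

\begin{defn}[RGAS and RGES]\label{def:rgas}
An estimator is RGAS if there are $\beta_x\in\KL$ and $\alpha_w,\alpha_v\in\K$ such that
\[
|x_t-\hat x_t|\le\beta_x(|x_0-\bar x_0|,t)+\alpha_w(\|\bs w-\bar{\bs w}\|_{0:t-1})+\alpha_v(\|\bs v\|_{0:t})
\]
for all trajectories, priors, nominal inputs, measurement disturbances and $t\ge0$. It is robustly globally exponentially stable (RGES) if the right-hand side can be replaced by
\[
c\big(\mu^t|x_0-\bar x_0|+\|\bs w-\bar{\bs w}\|^\mu_{0:t-1}+\|\bs v\|^\mu_{0:t}\big)
\]
for some $c>0$ and $\mu\in(0,1)$.
\end{defn}

Here ``globally'' refers to all of $\X$. The nominal input is included as in \cite{ART21}; the bound of \cite{RJ12,HXY} is the case $\bar{\bs w}=0$. For $\lambda\in(0,1)$, we use a cost of the type introduced in \cite[Corollary~3]{HXY}:
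\begin{equation}\label{eq:fie}
\begin{aligned}
\text{FIE:}\qquad&\min_{\chi_0\in\X,\ \omega_k\in\W}\ \lambda^t|\chi_0-\bar x_0|+\|\bs\omega-\bar{\bs w}\|_{0:t-1}+\|\bs\nu\|_{0:t}\\
&\text{subject to}\quad \chi_{k+1}=f(\chi_k,\omega_k),\quad y_k=h(\chi_k)+\nu_k.
\end{aligned}
\end{equation}
The minimum exists by compactness, and $\hat x_t$ is the final state of any minimizer. The MHE with horizon $N$ coincides with the FIE for $t\le N$. For $t>N$, it solves the $N$-step version of \eqref{eq:fie} on the window from $t-N$ to $t$, with its earlier estimate $\hat x_{t-N}$ as the prior.

\section{Structural Stability of Detectability}\label{sec:struct}

We begin with the detectability notions and the lemmas that lead to the main theorem. For two trajectories, let $\Delta x_k$, $\Delta w_k$ and $\Delta h_k$ denote the differences of their states, inputs and noise-free outputs. Then
\begin{equation}\label{eq:mv}
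\Delta x_{k+1}=\bar A_k\Delta x_k+\bar B_k\Delta w_k,\qquad \Delta h_k=\bar C_k\Delta x_k,
\end{equation}
where $\bar A_k,\bar B_k,\bar C_k$ are the averages of $f_x,f_w,Dh$ over the segment joining the two trajectories at time $k$.

\begin{defn}[Detectability]
A system is i-IOSS if there are $\beta\in\KL$ and $\alpha_1,\alpha_2\in\K$ such that all pairs of trajectories satisfy, for all $t\ge0$,
\begin{equation}\label{eq:ioss}
|\Delta x_t|\le\beta(|\Delta x_0|,t)+\alpha_1(\|\Delta\bs w\|_{0:t-1})+\alpha_2(\|\Delta\bs h\|_{0:t}).
\end{equation}
It is \emph{exponentially i-IOSS with linear gains} if, for some $c>0$ and $\lambda\in(0,1)$, they satisfy
\begin{equation}\label{eq:exp}
|\Delta x_t|\le c\big(\lambda^t|\Delta x_0|+\|\Delta\bs w\|^\lambda_{0:t-1}+\|\Delta\bs h\|^\lambda_{0:t}\big).
\end{equation}
The corresponding subsets of $\Sys$ are $\Det$ and $\Exp$.
\end{defn}

Clearly $\Exp\subset\Det$. Property \eqref{eq:exp} is stronger than the exp-i-IOSS property of \cite{HXY}, which permits nonlinear gains. Section~\ref{sec:example} shows that the difference matters.

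\begin{lem}[Finite-horizon test]\label{lem:test}
A system belongs to $\Exp$ if there are $T\ge1$ and $K>0$ such that all pairs of trajectories satisfy
\begin{equation}\label{eq:test}
|\Delta x_T|\le\tfrac12\|\Delta\bs x\|_{0:T-1}+K\big(\|\Delta\bs w\|_{0:T-1}+\|\Delta\bs h\|_{0:T}\big).
\end{equation}
Moreover, each system in $\Exp$ has a neighborhood on which \eqref{eq:exp} holds with common constants. In particular, $\Exp$ is open.
\end{lem}

\begin{proof}
Assume \eqref{eq:test}. Put $\lambda=2^{-1/(2T)}$ and
\[
m_t=\max_{k\le t}\lambda^{-k}|\Delta x_k|,\qquad
d_t=\max_{k<t}\lambda^{-k}|\Delta w_k|+\max_{k\le t}\lambda^{-k}|\Delta h_k|.
\]
For $T\le k\le t$, applying \eqref{eq:test} from time $k-T$ gives $\lambda^{-k}|\Delta x_k|\le m_t/\sqrt2+\sqrt2Kd_t$. For $k\le\min\{t,T-1\}$, we have $\lambda^{-k}|\Delta x_k|\le c_0(|\Delta x_0|+d_t)$ by \eqref{eq:mv}, for some constant $c_0$. Hence $m_t\le c(|\Delta x_0|+d_t)$, which implies \eqref{eq:exp}. The constants depend only on $T$, $K$ and a bound on $\|f\|_{C^1}$.

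Now let $\Sigma$ satisfy \eqref{eq:exp}, and choose $T\ge1$ with $c\lambda^T\le1/4$. Run $\Sigma$ and a second system $\tilde\Sigma$ from the same two initial states, with the same two input sequences. As $\tilde\Sigma\to\Sigma$, the trajectories up to time $T$ converge uniformly, and so do the matrices in \eqref{eq:mv}. For $\tilde\Sigma$ in a neighborhood of $\Sigma$ and $k\le T$, we therefore have
\[
|\Delta\tilde x_k-\Delta x_k|+|\Delta\tilde h_k-\Delta h_k|\le\frac{|\Delta x_0|+\|\Delta\bs w\|_{0:T-1}}{4(1+c)}.
\]
Together with \eqref{eq:exp} for $\Sigma$, this gives \eqref{eq:test} for $\tilde\Sigma$ with $K=c+1$.
\end{proof}

\begin{defn}[Hidden variations and cycles]
A \emph{hidden variation of length $T$} consists of a trajectory on the times $0,\dots,T$ and vectors $\xi_0,\dots,\xi_T$ such that
\[
\xi_{k+1}=f_x(x_k,w_k)\xi_k\quad(k<T),\qquad Dh(x_k)\xi_k=0,\quad|\xi_k|\le2\quad(k\le T),\qquad|\xi_T|=1.
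\]
A \emph{hidden cycle of period $P$} consists of a $P$-periodic trajectory $(x_k,w_k)_{k\in\mathbb Z}$, with $x_0,\dots,x_{P-1}$ distinct and $w_k\in\inte\W$, and $P$-periodic unit vectors $u_k$ and numbers $a_k>0$ such that
\[
f_x(x_k,w_k)u_k=a_ku_{k+1},\qquad Dh(x_k)u_k=0,\qquad a_0\cdots a_{P-1}>1.
\]
\end{defn}

All vectors of a hidden variation are nonzero, and all states of a hidden cycle lie in $\inte\X$.

\begin{lem}[Linearized obstruction]\label{lem:hidden}
Every system in $\Det\setminus\Exp$ has hidden variations of every length.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:test}, for each $m\ge1$ some pair of trajectories violates \eqref{eq:test} with $T=K=m$. For this pair, $r_m:=|\Delta x_m|>0$ and
\[
\|\Delta\bs x\|_{0:m}\le2r_m,\qquad \|\Delta\bs w\|_{0:m-1}+\|\Delta\bs h\|_{0:m}\le r_m/m.
\]
With $d=\diam\X$, inequality \eqref{eq:ioss} gives $r_m\le\beta(d,m)+\alpha_1(d/m)+\alpha_2(d/m)\to0$. Fix a length $T$ and keep the last $T$ steps of each pair. Along a subsequence, both trajectories converge to a common trajectory, and the vectors $\Delta x_k/r_m$ converge. Dividing \eqref{eq:mv} by $r_m$ shows that the limit is a hidden variation.
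\end{proof}

On each Euclidean space, fix a smooth function $\varphi$ with values in $[0,1]$ that equals $1$ near the origin, is supported in the open unit ball, and satisfies $|D\varphi|\le2$. The next lemma is a form of Franks' lemma \cite{Fr71}.

\begin{lem}[Local replacement]\label{lem:franks}
Let $\eta>0$, let $q_k$ be finitely many distinct points, and let $\psi,\psi_k$ be $C^1$ maps with $\psi_k(q_k)=\psi(q_k)$ and $|D\psi_k(q_k)-D\psi(q_k)|\le\eta$. Then some $C^1$ map $\tilde\psi$ agrees with $\psi_k$ near each $q_k$ and satisfies $\|\tilde\psi-\psi\|_{C^1}\le8\eta$.
\end{lem}

\begin{proof}
For small $r\le1$, the balls of radius $r$ around the $q_k$ are disjoint. On the $k$th ball, $|D(\psi_k-\psi)|\le2\eta$ and $|\psi_k-\psi|\le2\eta r$. Take $\tilde\psi=\psi+\sum_k\varphi((\cdot-q_k)/r)(\psi_k-\psi)$.
\end{proof}

The following lemma supplies the detours. It imposes no rank condition.

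\begin{lem}[Detour]\label{lem:detour}
For all $L,\epsilon>0$ there is $R>0$ with the following property. Given $n\times n$ matrices $A_0,\dots,A_n$ and vectors $b_0,\dots,b_n\in\R^n$ of norm at most $L$, there are indices $0\le l_0<l_1\le n+1$ and scalars $\gamma_l\in[-R,R]$ such that the solution of
\[
\zeta_{l_0}=0,\qquad\zeta_{l+1}=A_l\zeta_l+b_l\gamma_l\quad(l_0\le l<l_1)
\]
satisfies
\begin{equation}\label{eq:detour}
|\zeta_{l_1}|<\epsilon,\qquad|\zeta_l|>1\quad(l_0<l<l_1),\qquad|(\zeta_{l_1-1},\gamma_{l_1-1})|>1.
\end{equation}
\end{lem}

\begin{proof}
Fix the data and start the recursion at $\zeta_0=0$. The linear map $\R^{n+1}\ni\gamma\mapsto\zeta_{n+1}\in\R^n$ has a nonzero kernel vector $\gamma$. Let $l_0$ be the first index with $\gamma_{l_0}\ne0$, and let $l_1$ be the first index after $l_0$ with $\zeta_{l_1}=0$. Then $\zeta_{l_0}=0$, and the vectors in the last two conditions of \eqref{eq:detour} are nonzero. Scaling $\gamma$ gives \eqref{eq:detour}. Since the inequalities are strict, the same $(l_0,l_1,\gamma)$ works for all nearby data. The data range over a compact set, so finitely many choices suffice.
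\end{proof}

The central step is the following.

\begin{lem}[Closing lemma]\label{lem:closing}
If a system has hidden variations of every length, then each of its neighborhoods contains a system with a hidden cycle.
\end{lem}

\begin{proof}
(a) \emph{Constants.} For small $\tau>0$, the map $f(x,(1+\tau)w)$ is arbitrarily $C^1$-close to $f$. It inherits the hidden variations of $f$, with the inputs divided by $1+\tau$. We may therefore assume that their inputs lie in a fixed compact set $\W_0\subset\inte\W$.

Let $L\ge1$ bound $|Df|$ on $\co\X\times\W$, and fix $\eta\in(0,1)$. We construct a perturbation of size $O(\eta)$, where the implied constants depend only on $L$. Partition the unit sphere of $\R^n$ into $c_1$ sets of diameter at most $\eta$. Let $c_2$ bound the number of cubes, in a grid of cubes of diameter $\eta$, that can meet a closed ball of radius $3L$. Define, in this order,
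\[
\ell=1+\ln L,\quad m=\Big\lceil\frac{(n+1)\ell}{\eta}\Big\rceil,\quad
\theta=\frac{\eta}{2\ell(m+n+1)},\quad M=\frac{2c_1c_2}{\theta},\quad J=4M+8Ln+1.
\]
Let $R$ be given by Lemma~\ref{lem:detour} with $\epsilon=\eta/J$, and let $e_1$ be the first unit vector of $\R^g$.

Consider any trajectory of at most $n+1$ steps with inputs in $\W_0$, and write $q_l=(x_l,w_l)$. Keep its initial state and replace each $w_l$ by $w_l+s\gamma_le_1$, where $|\gamma_l|\le R$. Denote the new trajectory by $q_l(s)=(x_l(s),w_l(s))$. The derivatives $\zeta_l=\frac{d}{ds}x_l(s)|_{s=0}$ obey the recursion of Lemma~\ref{lem:detour} with $A_l=f_x(q_l)$ and $b_l=f_w(q_l)e_1$. Compositions of at most $n+1$ copies of $f$ are uniformly differentiable on compact sets. Hence we can fix $\rho\in(0,1]$ such that, for all such trajectories and all $s\in[0,J\rho]$, we have $w_l(s)\in\inte\W$ and
\begin{gather}
|x_l(s)-x_l-s\zeta_l|\le\eta\rho,\label{eq:lin}\\
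|Df(q_l(s))-Df(q_l)|<\eta,\qquad|Dh(x_l(s))-Dh(x_l)|<\eta.\label{eq:jac}
\end{gather}
Finally, take a hidden variation $(q_k,\xi_k)$ whose length $T$ is large in terms of all these constants.

(b) \emph{Marked times.} We use an argument in the style of Pliss \cite{Pl72}. The sequence $S_k=\ln|\xi_k|+\eta k$ satisfies $S_{k+1}-S_k\le\ell$ and $S_T-S_0\ge\eta T-\ln2$. Call $t\ge1$ a record if $S_t\ge S_k$ for all $k<t$. The running maximum of $S$ increases only at records, by at most $\ell$ each time. So there are at least $(\eta T-\ln2)/\ell$ records. Keep every $(m+n+1)$th one. For large $T$, at least $\theta T$ are kept.

For each kept record $t$, apply Lemma~\ref{lem:detour} to the steps $t-n-1,\dots,t-1$. This yields a detour from a time $j_0$ to a time $j$, with $t-n-1\le j_0<j\le t$. Call $j$ a \emph{mark}. Different records give marks more than $m$ apart. If $i<j$ are marks, then $i\le j_0$, and $S_j\ge S_t-n\ell\ge S_i-\eta(j-i)$. Thus
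\begin{equation}\label{eq:growth}
|\xi_j|\ge\exp(-2\eta(j-i))\,|\xi_i|.
\end{equation}

(c) \emph{A close return with few nearby visits.} Partition $\R^n$ into a grid of cubes of diameter $\eta\rho$. Two marks are in the same \emph{class} if their states lie in the same cube and their directions $\xi/|\xi|$ lie in the same part of the sphere. The number of classes is bounded independently of $T$. For large $T$, therefore, at least $\theta T/2$ marks $j$ have an earlier mark in their class. Let $i(j)$ be the latest such mark, and put
\[
M_j=\#\{l:\ i(j)<l\le j,\ |x_l-x_j|\le3L\rho\}.
\]
Within one class the intervals $(i(j),j]$ are disjoint, so a given time $l$ is counted at most once per class. It is counted only by classes whose cube meets the ball of radius $3L\rho$ around $x_l$, and there are at most $c_1c_2$ of these. Hence $\sum_jM_j\le c_1c_2T$. We can thus fix marks $j$ and $i=i(j)$ with
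\begin{equation}\label{eq:return}
|x_i-x_j|\le\eta\rho,\qquad\Big|\frac{\xi_i}{|\xi_i|}-\frac{\xi_j}{|\xi_j|}\Big|\le\eta,\qquad M_j\le M.
\end{equation}

(d) \emph{Isolating the last step.} Follow the trajectory from time $i$ to time $j$, and insert the detour of the mark $j$ with amplitude $s\in[0,J\rho]$. Thus $q_l(s)=q_l$ for $l<j_0$, and $x_{j_0}(s)=x_{j_0}$. By \eqref{eq:lin} and $|\zeta_j|<\eta/J$,
\begin{equation}\label{eq:end}
|x_j(s)-x_j|\le2\eta\rho.
\end{equation}
We claim that some $s\in[0,J\rho]$ satisfies
\begin{equation}\label{eq:isolated}
|q_l(s)-q_{j-1}(s)|>\rho\qquad(i\le l<j-1).
\end{equation}
Suppose that this fails for some $s$ and $l$. Applying $f$ and using \eqref{eq:end} gives
\begin{equation}\label{eq:collision}
|x_{l+1}(s)-x_j|\le L\rho+2\eta\rho\le3L\rho.
\end{equation}

If $l<j_0$, then $x_{l+1}(s)=x_{l+1}$. So $l+1$ is one of the at most $M$ times counted by $M_j$, which do not depend on $s$. For such an $l$, failure of \eqref{eq:isolated} and \eqref{eq:lin} imply
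\[
|q_{j-1}+s(\zeta_{j-1},\gamma_{j-1}e_1)-q_l|\le2\rho.
\]
By \eqref{eq:detour}, this confines $s$ to an interval of length at most $4\rho$.

There are at most $n$ indices with $j_0\le l<j-1$. For each of them, \eqref{eq:collision} and \eqref{eq:lin} imply $|x_{l+1}+s\zeta_{l+1}-x_j|\le4L\rho$. Since $|\zeta_{l+1}|>1$, this confines $s$ to an interval of length at most $8L\rho$.

The excluded intervals have total length at most $(4M+8Ln)\rho<J\rho$. This proves the claim, and we fix such an $s$.

(e) \emph{Closing the trajectory.} Keep the initial state $x_i$ and change the inputs at the times $i,\dots,j-1$ slightly, so that they become pairwise distinct. Denote the result by $q'_l=(x'_l,w'_l)$. If the change is small enough, then $w'_l\in\inte\W$, and \eqref{eq:jac} and \eqref{eq:isolated} remain true for $q'_l$. Also $|x'_j-x_i|<4\eta\rho$, by \eqref{eq:return} and \eqref{eq:end}. Define
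\[
f_1(q)=f(q)+(x_i-x'_j)\,\varphi\big((q-q'_{j-1})/\rho\big).
\]
Then $\|f_1-f\|_{C^1}\le12\eta$. By \eqref{eq:isolated}, the points $q'_i,\dots,q'_{j-1}$ form a periodic trajectory of $f_1$, and $Df_1=Df$ at all of them.

Next we separate the states. Let $\rho'>0$ be smaller than all distances between the $w'_l$. Choose distinct points $x''_l$ near $x'_l$ for $i\le l<j$, put $x''_j=x''_i$, and define
\[
f_2(x,w)=f_1(x,w)+\sum_{l=i}^{j-1}\big(x''_{l+1}-f_1(x''_l,w'_l)\big)\,\varphi\big((w-w'_l)/\rho'\big).
\]
Then $(x''_l,w'_l)$ is a periodic trajectory of $f_2$. The added term tends to zero in $C^1$ as the points $x''_l$ approach $x'_l$ for $i\le l<j$. So we can arrange that $\|f_2-f\|_{C^1}\le13\eta$, and that $A'_l:=(f_2)_x(x''_l,w'_l)$ and $C'_l:=Dh(x''_l)$ are within $\eta$ of $f_x(q_l)$ and $Dh(x_l)$, respectively.

(f) \emph{Closing the direction.} For $i\le l<j$, put
\[
u_l=\xi_l/|\xi_l|,\qquad a_l=\exp(3\eta)\,|\xi_{l+1}|/|\xi_l|,
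\]
and put $u_j=u_i$. By \eqref{eq:growth}, $a_i\cdots a_{j-1}>1$. The equations of the hidden variation, the bound $|\xi_{l+1}|\le L|\xi_l|$ and \eqref{eq:return} give
\[
|A'_lu_l-a_lu_{l+1}|=O(\eta),\qquad|C'_lu_l|\le\eta.
\]
Use Lemma~\ref{lem:franks} with affine local maps to keep the values of $f_2$ and $h$ on the periodic trajectory, while replacing $A'_l$ and $C'_l$ by
\[
A'_l+(a_lu_{l+1}-A'_lu_l)u_l^\top\qquad\text{and}\qquad C'_l(I-u_lu_l^\top).
\]
The resulting system has a hidden cycle and is at distance $O(\eta)$ from $(f,h)$. As $\eta$ is arbitrary, the proof is complete.
\end{proof}

We can now establish the main result.

\begin{thm}[Structurally stable detectability]\label{thm:main}
Under Assumption~\ref{as:main}, the following statements about a system $\Sigma$ are equivalent:

a) every system in some $C^1$ neighborhood of $\Sigma$ is i-IOSS;

b) $\Sigma$ is exponentially i-IOSS with linear gains;

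c) there are $\lambda\in(0,1)$, a horizon $N$ and a $C^1$ neighborhood of $\Sigma$ such that, for each system in it, that system's FIE \eqref{eq:fie} is RGAS and its MHE is RGES, with common bounds;

d) every system in some $C^1$ neighborhood of $\Sigma$ has an RGAS estimator in the sense of Definition~\ref{def:rgas}.

\noindent In particular, $\inte\Det=\Exp$.
\end{thm}

\begin{proof}
\emph{a) implies b).} Suppose that $\Sigma\in(\inte\Det)\setminus\Exp$. By Lemmas~\ref{lem:hidden} and~\ref{lem:closing}, some system in $\inte\Det$ has a hidden cycle. By Lemma~\ref{lem:franks}, we may replace its $f$ and $h$ by their first-order Taylor polynomials near the points of the cycle, without leaving $\inte\Det$. Choose $r_0>0$, put $r_k=r_{k+1}/a_k$ for $k<0$, and let
\[
z_k=x_k+r_ku_k\qquad(k\le0).
\]
Since $a_0\cdots a_{P-1}>1$, the ratios $r_k/r_0$ are bounded. For small $r_0$, all $z_k$ therefore lie in $\X$ and in the regions where the system is affine. It follows that $f(z_k,w_k)=z_{k+1}$ for $k<0$ and $h(z_k)=h(x_k)$ for $k\le0$. Applying \eqref{eq:ioss} from time $-t$ gives $r_0\le\beta(\diam\X,t)$ for every $t$, a contradiction.

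\emph{b) implies c).} By Lemma~\ref{lem:test}, \eqref{eq:exp} holds near $\Sigma$ with common constants $c,\lambda$. Use this $\lambda$ in \eqref{eq:fie}, and compare the true trajectory with an optimal one. By \eqref{eq:exp} and the triangle inequality, the error is at most $c$ times the sum of their costs. Optimality then gives
\[
|x_t-\hat x_t|\le2c\big(\lambda^t|x_0-\bar x_0|+\|\bs w-\bar{\bs w}\|_{0:t-1}+\|\bs v\|_{0:t}\big),
\]
so the FIE is RGAS. Choose $N\ge1$ with $2c\lambda^N\le1/2$. For $t>N$, the same bound applied to the MHE window reads
\[
|x_t-\hat x_t|\le\tfrac12|x_{t-N}-\hat x_{t-N}|+2c\big(\|\bs w-\bar{\bs w}\|_{t-N:t-1}+\|\bs v\|_{t-N:t}\big).
\]
Iterating back to the first window proves RGES with any $\mu\in(2^{-1/N},1)$.

\emph{c) implies d).} This is immediate.

\emph{d) implies a).} Take a system with an RGAS estimator and two of its trajectories. Give the estimator the initial state, inputs and noise-free outputs of the first as its prior, nominal inputs and measurements. By RGAS, it returns the first trajectory exactly. The second trajectory produces the same measurements, with $|v_k|=|\Delta h_k|$. Its RGAS bound is therefore \eqref{eq:ioss}.
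\end{proof}

\begin{rem}
The new implication is that from a) to b). The estimator bounds follow the reasoning of \cite{HXY,Hu17,KM18}, and the last step is the argument of \cite{SW97,ART21}. If $h$ is linear, then $C'_lu_l=0$ in part (f) of the proof of Lemma~\ref{lem:closing}, and $h$ is never altered. In that case, robustness of i-IOSS to perturbations of $f$ alone already implies b).
\end{rem}

\begin{rem}
Every open subset of $\Det$ lies in $\Exp$. Hence a sufficient test for i-IOSS that tolerates small errors in the model and its Jacobian can only succeed on systems that satisfy \eqref{eq:exp}, whatever kind of certificate it uses.
\end{rem}

\section{Generic Systems}\label{sec:generic}

Theorem~\ref{thm:main} shows that $\Det\setminus\Exp$ has no interior points. Such a set could still be dense in an open region of $\Sys$. We exclude this with two lemmas, according to the number of outputs. The first makes the loss of detectability itself robust.

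\begin{lem}[Few outputs]\label{lem:few}
Let $p\le\min\{g,2n-1\}$. Each neighborhood of a system with a hidden cycle contains a nonempty open set disjoint from $\Det$.
\end{lem}

\begin{proof}
(a) \emph{Coordinates for close pairs.} At time $k$, use orthonormal state coordinates centered at $x_k$, with first axis $u_k$, chosen $P$-periodically. Restrict the input to $w=w_k+(\vartheta,0)$ with $\vartheta\in\R^p$. In these coordinates the system consists of maps $f_k(x,\vartheta)$ and $h_k(x)$ with $f_k(0,0)=0$. Their Jacobians at the origin have the form
\[
\partial_xf_k=A_k=a_k\begin{pmatrix}1&d_k\\0&Q_k\end{pmatrix},\qquad\partial_\vartheta f_k=B_k,\qquad Dh_k=\begin{pmatrix}0&C_k\end{pmatrix}.
\]
Blocks with $n-1$ rows or columns are absent when $n=1$.

Describe a pair of states as $(x,x+ru)$, where $u=(1,\sigma)$, $\sigma\in\R^{n-1}$ and $r\ge0$. Put $s=(x,\sigma)\in\R^{2n-1}$. For small $(s,\vartheta,r)$, define the scalar $\Lambda_k(s,\vartheta,r)>0$ and the vector $\sigma^+$ by
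\[
\int_0^1\partial_xf_k(x+\tau ru,\vartheta)\,u\,d\tau=\Lambda_k(s,\vartheta,r)\,(1,\sigma^+),
\]
and let
\[
\Phi_k(s,\vartheta,r)=\big(f_k(x,\vartheta),\sigma^+\big),\qquad
\Psi_k(s,r)=\int_0^1Dh_k(x+\tau ru)\,u\,d\tau.
\]
A common input $\vartheta$ sends the pair with coordinates $(s,r)$ to the pair with coordinates $(\Phi_k,\Lambda_kr)$. The outputs of the pair $(s,r)$ differ by $r\Psi_k$.

If $f$ and $h$ are polynomial near the cycle, then for $r=0$ the maps $\Phi_k$ and $\Psi_k$ vanish at the origin and have linear parts $\mathcal A_ks+\mathcal B_k\vartheta$ and $\mathcal C_ks$, where
\[
\mathcal A_k=\begin{pmatrix}A_k&0\\F_k&Q_k\end{pmatrix},\qquad
\mathcal B_k=\begin{pmatrix}B_k\\G_k\end{pmatrix},\qquad
\mathcal C_k=\begin{pmatrix}H_k&C_k\end{pmatrix}.
\]
Here, with $\partial_1$ denoting the derivative along the first state axis, $F_k$ and $G_k$ are the last $n-1$ rows of $a_k^{-1}\partial_x\partial_1f_k$ and $a_k^{-1}\partial_\vartheta\partial_1f_k$, and $H_k=\partial_x\partial_1h_k$, all at the origin.

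(b) \emph{Choice of the linear parts.} Let $\pi$ collect the entries of $a_k,d_k,Q_k,B_k,C_k,F_k,G_k,H_k$ over one period. Lemma~\ref{lem:franks} places no restriction on second derivatives. Applied with quadratic local maps, it lets us give $F_k,G_k,H_k$ arbitrary values, and the other entries arbitrary values near their present ones. In this way a nonempty open set of vectors $\pi$ is realized within the given neighborhood, always with a hidden cycle. We choose $\pi$ in this set so that every $\mathcal C_{k+1}\mathcal B_k$ is invertible and
\begin{equation}\label{eq:hyp}
\det(Z\otimes Z-I)\ne0,
\end{equation}
where
\[
Z=Z_{P-1}\cdots Z_0,\qquad Z_k=\big(I-\mathcal B_k(\mathcal C_{k+1}\mathcal B_k)^{-1}\mathcal C_{k+1}\big)\mathcal A_k.
\]
This is possible because the determinants involved are rational functions of $\pi$ that do not vanish identically. Indeed, evaluate them at $a_k=0$, $Q_k=0$, $F_k=0$ and $\mathcal C_k=\mathcal B_k^\top=(I_p\ \ 0)$, which uses $p\le2n-1$. There $\mathcal C_{k+1}\mathcal B_k=I_p$ and $Z=0$.

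Since $Z$ is real, \eqref{eq:hyp} excludes eigenvalues of modulus one. Given bounded sequences $(\varepsilon_k,\varepsilon'_k)_{k\in\mathbb Z}$, consider
\begin{equation}\label{eq:linear}
s_{k+1}=\mathcal A_ks_k+\mathcal B_k\vartheta_k+\varepsilon_k,\qquad 0=\mathcal C_ks_k+\varepsilon'_k.
\end{equation}
The choice $\vartheta_k=-(\mathcal C_{k+1}\mathcal B_k)^{-1}\big(\mathcal C_{k+1}(\mathcal A_ks_k+\varepsilon_k)+\varepsilon'_{k+1}\big)$ enforces the second equation at time $k+1$. It turns the first equation into $s_{k+1}=Z_ks_k$ plus a bounded forcing term. Because $Z$ has no eigenvalue on the unit circle, this periodic recursion has a unique bounded solution on $\mathbb Z$. We obtain a linear solution operator for \eqref{eq:linear} and a constant $\Gamma>0$ with
\[
\sup_k\max\{|s_k|,|\vartheta_k|\}\le\Gamma\sup_k\max\{|\varepsilon_k|,|\varepsilon'_k|\}.
\]

(c) \emph{Indistinguishable pairs for all nearby systems.} Choose periodic numbers $\underline a_k\in(0,a_k)$ whose product over a period exceeds one. For a small $\delta>0$, the inequalities
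\begin{equation}\label{eq:rem}
|\Phi_k-\mathcal A_ks-\mathcal B_k\vartheta|<\delta/\Gamma,\qquad|\Psi_k-\mathcal C_ks|<\delta/\Gamma,\qquad\Lambda_k>\underline a_k
\end{equation}
hold whenever $|s|,|\vartheta|\le\delta$ and $r=0$, and the states and inputs concerned lie in $\inte\X$ and $\inte\W$. The maps $\Phi_k,\Psi_k,\Lambda_k$ involve only the values and first derivatives of $f$ and $h$. By compactness, these statements therefore persist for $r\in[0,r_*]$, with some $r_*>0$, and for all systems in an open $C^1$ neighborhood $\mathcal U$. The coordinates and the matrices $\mathcal A_k,\mathcal B_k,\mathcal C_k$ are kept fixed. Choose $\bar r>0$ with $\bar r/\prod_{l=k}^{-1}\underline a_l\le r_*$ for all $k\le0$.

Fix a system in $\mathcal U$ and $t\ge1$. Consider the compact convex set of sequences $(s_k,\vartheta_k,r_k)_{-t\le k\le0}$ with $|s_k|,|\vartheta_k|\le\delta$ and $r_k\in[0,r_*]$. For such a sequence, put
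\[
\varepsilon_k=\Phi_k(s_k,\vartheta_k,r_k)-\mathcal A_ks_k-\mathcal B_k\vartheta_k,\qquad
\varepsilon'_k=\Psi_k(s_k,r_k)-\mathcal C_ks_k
\]
for $-t\le k\le0$, and extend by zero. Replace $(s_k,\vartheta_k)$ by the solution of \eqref{eq:linear}, and replace $r_k$ by $\bar r/\prod_{l=k}^{-1}\Lambda_l(s_l,\vartheta_l,r_l)$, evaluated on the old sequence. By \eqref{eq:rem}, this defines a continuous map of the set into itself. Brouwer's theorem gives a fixed point.

At the fixed point, $s_{k+1}=\Phi_k$ and $r_{k+1}=\Lambda_kr_k$ for $-t\le k<0$, while $\Psi_k=0$ for $-t\le k\le0$ and $r_0=\bar r$. These are two trajectories with equal inputs and outputs over $t$ steps, whose final states are at least $\bar r$ apart. Since $t$ is arbitrary, the system is not i-IOSS.
\end{proof}

The second lemma is a transversality count in the tradition of \cite{Ae81,Ta81,AV05}. We include its proof because $f(\cdot,w)$ need not be invertible.

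\begin{lem}[Many outputs]\label{lem:many}
Let $p>g$ or $p\ge2n$. The systems without a hidden variation of length $2n$ form an open and dense subset of $\Sys$.
\end{lem}

\begin{proof}
Hidden variations of a fixed length range over a compact set and pass to $C^1$ limits. This proves openness.

For density, we may start from smooth $f$ and $h$. Add to them polynomial maps of degree at most $4n$, with coefficient vector $\pi$. Such polynomials can take arbitrary values and Jacobians at any $2n$ distinct points. We use the following observation. Suppose that a smooth system of equations has more equations than unknowns, and that its derivative with respect to the parameter $\pi$ is surjective. Then its solution set, taken jointly with $\pi$, is a manifold of dimension less than $\dim\pi$. Hence there is no solution for almost every $\pi$.

If $p\ge2n$, apply the observation to the $p$ equations $Dh(x)\xi=0$ in the $2n-1$ unknowns $(x,\xi)$, $|\xi|=1$.

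Now let $p>g$, and consider a hidden variation of length $2n$, rescaled so that $|\xi_0|=1$. Let $m\ge1$ be the first index such that
\[
\xi_m\in\operatorname{span}\{\xi_k:\ k<m,\ x_k=x_m\}.
\]
If there is no such index, put $m=2n$. In either case, the vectors $\xi_k$ with $k<m$ that are attached to the same state are linearly independent. Among the times $k<m$, let there be $V$ distinct states and $U$ distinct pairs $(x_k,w_k)$, so that $V\le U\le m$. There are finitely many patterns of coincidences, and we treat each separately.

The unknowns are the $V$ states, the inputs of the $U$ pairs, the vectors $\xi_0,\dots,\xi_{m-1}$, and $\kappa$ further numbers that describe $(x_m,\xi_m)$. If the dependence occurs, then $x_m$ is one of the $V$ states, and $\xi_m$ is given by $\kappa\le m-V+1$ coefficients. Otherwise we leave $(x_m,\xi_m)$ free, so that $\kappa=2n$.

We impose the state equation once for each distinct pair, and the equations $\xi_{k+1}=f_x(x_k,w_k)\xi_k$ and $Dh(x_k)\xi_k=0$ for $k<m$. The stated distinctness and independence define an open set of unknowns, and on this set the derivative with respect to $\pi$ is surjective. The number of unknowns minus the number of equations is
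\begin{align*}
&(nV+gU+nm-1+\kappa)-(nU+nm+pm)\\
&\qquad=(\kappa-1)-n(U-V)-g(m-U)-(p-g)m\ \le\ (\kappa-1)-(m-V)-m.
\end{align*}
This is negative in both cases. So almost every small $\pi$ gives a system without a hidden variation of length $2n$.
\end{proof}

\begin{thm}[Non-exponential detectability is nowhere dense]\label{thm:generic}
Under Assumption~\ref{as:main}, the set $\Det\setminus\Exp$ is nowhere dense in $\Sys$ with the $C^1$ topology.
\end{thm}

\begin{proof}
We show that every nonempty open set $\mathcal V\subset\Sys$ has a nonempty open subset disjoint from $\Det\setminus\Exp$. If $p>g$ or $p\ge2n$, this follows from Lemmas~\ref{lem:hidden} and~\ref{lem:many}. Otherwise $p\le\min\{g,2n-1\}$, and we may assume that $\mathcal V$ meets $\Det\setminus\Exp$. By Lemmas~\ref{lem:hidden} and~\ref{lem:closing}, it contains a system with a hidden cycle. Lemma~\ref{lem:few} then gives a nonempty open subset of $\mathcal V$ disjoint from $\Det$.
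\end{proof}

\begin{cor}[FIE versus MHE]\label{cor:generic}
Under Assumption~\ref{as:main}, there is a $C^1$-open and dense set of systems, each of which satisfies exactly one of the following:

a) for suitable $\lambda$ and $N$, the MHE is RGES for this system and for all nearby systems;

b) neither this system nor any nearby system has an RGAS estimator in the sense of Definition~\ref{def:rgas}.
\end{cor}

\begin{proof}
Take the open set $\Exp\cup\inte(\Sys\setminus\Det)$. A nonempty open set that avoids $\Det\setminus\Exp$ either meets $\Exp$ or avoids $\Det$. Density therefore follows from Theorem~\ref{thm:generic}. On $\Exp$, statement a) holds by Theorem~\ref{thm:main}. On $\inte(\Sys\setminus\Det)$, statement b) holds by the last step of its proof.
\end{proof}

\begin{rem}
Both alternatives occur when $p\le\min\{g,2n-1\}$. A constant $f$ gives a system in $\Exp$. For $x^*\in\inte\X$ and small $r>0$, the system with $f(x,w)=x^*+2(x-x^*)\varphi((x-x^*)/r)$ and $h=0$ has a hidden cycle, so Lemma~\ref{lem:few} applies to it.
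\end{rem}

\begin{rem}
Three limits of the results should be noted. First, Theorem~\ref{thm:generic} concerns the space $\Sys$, and it does not assert that $\Exp$ is dense in $\Det$. Second, the nonexistence statements use arbitrary known nominal inputs. For the nominal input $\bar{\bs w}=0$ alone, only the stability statements are claimed. Third, the indistinguishable trajectories constructed above are close to each other, so estimation up to a small residual error is not excluded.
\end{rem}

\section{Illustrative Example}\label{sec:example}

We keep the cubic sensor of the example in \cite{HXY} and consider
\[
x^+=a\sin x+w,\qquad y=x^3+v,
\]
with $\X=[-4,4]$, $\W=[-1,1]$ and $0<a\le2$. Since $|x-z|^3\le4|x^3-z^3|$, inequality \eqref{eq:ioss} holds with $\alpha_2(s)=(4s)^{1/3}$ and any $\beta$ and $\alpha_1$. For every $a$, the system is therefore i-IOSS, and even exp-i-IOSS in the sense of \cite{HXY}.

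A hidden variation must have $x_k=0$ throughout, so $|\xi_0|=a^{-T}$. If $a<1$, long hidden variations do not exist, and Lemma~\ref{lem:hidden} shows that the system is in $\Exp$. By Theorem~\ref{thm:main}, one cost and one horizon then give an RGES MHE for all nearby models.

If $a\ge1$, hidden variations of every length exist. By Lemmas~\ref{lem:closing} and~\ref{lem:few}, there are open sets of undetectable systems arbitrarily close to this one. For $a>1$, a suitable perturbation is explicit. Replace the sensor by $h(x)=x^3-3b^2x$, where $b>0$ is small enough that $a\cos b>1$ and $|b-a\sin b|<1$. The input $w=b-a\sin b$ holds the state at the critical point $b$ of $h$, which gives a hidden cycle of period one. In the notation of Lemma~\ref{lem:few}, we have $\mathcal B_0=1$, $\mathcal C_0=6b$ and $Z=0$. The proof of that lemma applies without further perturbation, so this system and all its near neighbors fail to be i-IOSS. Thus the linear gains cannot be dropped from statement b) of Theorem~\ref{thm:main}.

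\section{Conclusions}\label{sec:concl}

For $C^1$ systems that map a compact state set into its interior and have at least one process disturbance, i-IOSS survives all small $C^1$ changes of the model exactly when it is exponential with linear gains. The remaining i-IOSS systems are nowhere dense. In this setting, the exponential hypothesis of fixed-horizon estimation is therefore necessary and sufficient for robust stability, around all nominal inputs, to persist under modeling errors.

The closing lemma uses both the input and the freedom of $C^1$ perturbations. The present proofs do not cover systems without inputs, the $C^r$ topologies with $r\ge2$, or perturbations that must preserve a prescribed structure of $f$.

\begin{thebibliography}{99}

\bibitem{SW97} E.~D. Sontag and Y.~Wang, ``Output-to-state stability and detectability of nonlinear systems,'' \emph{Systems Control Lett.}, vol.~29, 1997.

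\bibitem{RJ12} J.~B. Rawlings and L.~Ji, ``Optimization-based state estimation: Current status and some new results,'' \emph{J. Process Control}, vol.~22, 2012.

\bibitem{HXY} W.~Hu, L.~Xie, and K.~You, ``Optimization-based state estimation under bounded disturbances,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015; arXiv:1410.5033.

\bibitem{Ji16} L.~Ji, J.~B. Rawlings, W.~Hu, A.~Wynn, and M.~Diehl, ``Robust stability of moving horizon estimation under bounded disturbances,'' \emph{IEEE Trans. Automat. Control}, vol.~61, no.~11, pp.~3509--3514, 2016.

\bibitem{ART21} D.~A. Allan, J.~B. Rawlings, and A.~R. Teel, ``Nonlinear detectability and incremental input/output-to-state stability,'' \emph{SIAM J. Control Optim.}, vol.~59, 2021.

\bibitem{KM23} S.~Kn\"ufer and M.~A. M\"uller, ``Nonlinear full information and moving horizon estimation: Robust global asymptotic stability,'' \emph{Automatica}, vol.~150, 2023; arXiv:2105.02764.

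\bibitem{Hu24} W.~Hu, ``Generic stability implication from full information estimation to moving-horizon estimation,'' arXiv:2105.10125, 2021.

\bibitem{KM18} S.~Kn\"ufer and M.~A. M\"uller, ``Robust global exponential stability for moving horizon estimation,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018.

\bibitem{Sch23} J.~D. Schiller, S.~Muntwiler, J.~K\"ohler, M.~N. Zeilinger, and M.~A. M\"uller, ``A Lyapunov function for robust stability of moving horizon estimation,'' \emph{IEEE Trans. Automat. Control}, vol.~68, 2023; arXiv:2202.12744.

\bibitem{Mu17} M.~A. M\"uller, ``Nonlinear moving horizon estimation in the presence of bounded disturbances,'' \emph{Automatica}, vol.~79, 2017.

\bibitem{Hu17} W.~Hu, ``Robust stability of optimization-based state estimation,'' arXiv:1702.01903, 2017.

\bibitem{dG87} M.~de~Glas, ``Exponential stability revisited,'' \emph{Int. J. Control}, vol.~46, 1987.

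\bibitem{Ma75} R.~Ma\~n\'e, ``Expansive diffeomorphisms,'' in \emph{Dynamical Systems, Warwick 1974}, Lecture Notes in Math., vol.~468. Springer, 1975.

\bibitem{Fr71} J.~Franks, ``Necessary conditions for stability of diffeomorphisms,'' \emph{Trans. Amer. Math. Soc.}, vol.~158, 1971.

\bibitem{Pu67} C.~C. Pugh, ``The closing lemma,'' \emph{Amer. J. Math.}, vol.~89, 1967.

\bibitem{Ma82} R.~Ma\~n\'e, ``An ergodic closing lemma,'' \emph{Ann. of Math.}, vol.~116, 1982.

\bibitem{We91} L.~Wen, ``The $C^1$ closing lemma for non-singular endomorphisms,'' \emph{Ergodic Theory Dynam. Systems}, vol.~11, 1991.

\bibitem{Ca09} A.~Castro, ``The ergodic closing lemma for nonsingular endomorphisms,'' arXiv:0906.2031, 2009.

\bibitem{Ae81} D.~Aeyels, ``Generic observability of differentiable systems,'' \emph{SIAM J. Control Optim.}, vol.~19, pp.~595--603, 1981.

\bibitem{Ta81} F.~Takens, ``Detecting strange attractors in turbulence,'' in \emph{Dynamical Systems and Turbulence, Warwick 1980}, Lecture Notes in Math., vol.~898. Springer, 1981.

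\bibitem{AV05} S.~Ammar and J.-C. Vivalda, ``On the genericity of the observability of controlled discrete-time systems,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~11, no.~2, pp.~161--179, 2005.

\bibitem{Pl72} V.~A. Pliss, ``On a conjecture of Smale,'' \emph{Differ. Uravn.}, vol.~8, 1972.

\end{thebibliography}

\end{document}
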